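# Local asymptotic mixed normality for nonsynchronously observed diffusions that degenerate on a line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the nondegeneracy assumption can be relaxed in Ogihara's local asymptotic mixed normality (LAMN) theorem for nonsynchronous observations. We answer this for the family $dY^1=dW^1$, $dY^2=dW^1+g(Y^1-\sigma)\,dW^2$, where $g$ is smooth with a single zero, of order $p$, and the sampling is Poisson or staggered equidistant. If $p\ge2$, the LAMN expansion holds with rate $\sqrt n$ and with the information given by the elliptic formula. If $p=1$, that conclusion fails. The rate is then $\sqrt n(\log n)^{3/4}$ for Poisson sampling and $\sqrt{n\log n}$ for staggered sampling, and the information is an explicit multiple of a Brownian local time. When the process starts on the line of degeneracy, the information is almost surely positive, and a one-step estimator attains the minimax bound for bounded continuous losses.

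## 1. Introduction

Let $W=(W^1,W^2)$ be a standard Wiener process, and consider
$$
dY^1_t=dW^1_t,\qquad dY^2_t=dW^1_t+g(Y^1_t-\sigma)\,dW^2_t,\qquad Y_0=0,\quad t\in[0,1].\tag{1.1}
$$
The function $g$ is known and smooth, and it vanishes only at the origin, to order $p$. The parameter $\sigma$ lies in a bounded open interval $\Lambda\ni0$ and has true value $\sigma_*$. The two components are perfectly correlated on the line $\{y_1=\sigma\}$, where the process spends no time, and the diffusion matrix is nondegenerate elsewhere. Each component is observed on its own grid, with a number of points of order $n$. We write $P_{\sigma,n}$ for the law of the data.

For synchronously observed elliptic diffusions, the LAMN property is due to Dohnal [2] and Gobet [6]. Ogihara [13] proved it for nonsynchronous observations, and deduced that the estimators of Ogihara and Yoshida [17] are efficient. In that theorem, nonsynchronicity changes the information but not the rate. Later work covers noise [14], long time horizons [15] and Lévy processes [16], always with a nondegenerate covariance. Gloter and Gobet [4] and Fukasawa and Ogihara [3] treat degenerate diffusions of constant rank on a single grid. We know of no LAMN result for nonsynchronous observations in which the rank changes along the path.

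**Definition 1.1.** The family $\{P_{\sigma,n}\}$ has the *LAMN expansion* at $\sigma_*$, with rate $b_n^{1/2}$ and information $\Gamma\ge0$, if there are statistics $\Delta_n,\Gamma_n$ such that, under $P_{\sigma_*,n}$ and for every bounded sequence $u_n$,
$$
\log\frac{dP_{\sigma_*+b_n^{-1/2}u_n,n}}{dP_{\sigma_*,n}}=u_n\Delta_n-\frac{u_n^2}2\Gamma_n+o_p(1),\qquad(\Delta_n,\Gamma_n)\to^d(\Gamma^{1/2}\mathcal N,\Gamma).\tag{1.2}
$$
Here $\mathcal N$ is standard normal and independent of $\Gamma$. If also $\Gamma>0$ almost surely, the family has the *LAMN property*.

Under the LAMN property, Jeganathan's theorem [8] gives
$$
\lim_{\alpha\to\infty}\liminf_{n\to\infty}\sup_{b_n^{1/2}|\sigma-\sigma_*|\le\alpha}E_\sigma\big[l(b_n^{1/2}|\hat\sigma_n-\sigma|)\big]\ge E\big[l(|\Gamma^{-1/2}\mathcal N|)\big]\tag{1.3}
$$
for all estimators $\hat\sigma_n$ and all nondecreasing $l$ with $l(0)=0$.

Our aim is to decide when the conclusion of [13] holds for (1.1), and to find what replaces it when it does not. We obtain the following rates, with exact information.

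| Sampling | $p=1$ | $p\ge2$ |
|---|---|---|
| independent Poisson | $\sqrt n\,(\log n)^{3/4}$ | $\sqrt n$ |
| staggered equidistant | $\sqrt{n\log n}$ | $\sqrt n$ |

Thus, within this family, the theorem of [13] extends past ellipticity exactly when the zero is not simple. It fails already for $g(x)=x$. The extension to $p\ge2$ depends on nonsynchronicity: for every $p$, synchronous equidistant data distinguish $\sigma=0$ from alternatives only slightly larger than $n^{-3/4}$. We do not treat drifts or general diffusion coefficients.

The rates have a simple heuristic explanation. Subtracting the interpolated first component from the second leaves $\int g\,dW^2$ plus interpolation errors, which act like the measurement noise in Gloter and Jacod [5]. At distance $x$ from the line, about $1/|g(x)|$ observations must be averaged before the signal appears. The information per observation is therefore of order $|g|(g'/g)^2\asymp|x|^{p-2}$. For $p=1$ its integral diverges logarithmically. The divergence is cut off at $|x|\approx n^{-1/3}$, where $Y^1$ moves by $|x|$ during one averaging window. Under Poisson sampling, nearly coincident observations contribute a further factor $\sqrt{\log(1/|x|)}$.

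The proof in [13] uses Gaussian bounds on transition densities and a correlation bounded away from $\pm1$. Neither is available here. We instead regard the approximate covariance matrix of the data as a discrete Schrödinger operator with random conductances and a Brownian potential. To pass to the true likelihood, we represent the score as a Skorokhod integral, as Gobet [6] does, but for the whole sample at once.

Section 2 states the results. Section 3 studies the spectrum of the sampling matrix, the resolvent, the information and the score. Section 4 proves the theorems, and the Appendix contains two auxiliary proofs.

## 2. Main results

We write $\star$ for the transpose or adjoint and $|A|$ for the length of an interval. The symbol $\|\cdot\|$ denotes a Hilbert or Hilbert–Schmidt norm, and $\|\cdot\|_{\rm op}$ the operator norm. Positive constants $c,C$ may change between occurrences.

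Put $X=Y^1$ and $v=g^2$. Let $L^x$ be the continuous occupation density of $X$ on $[0,1]$, and let $L=L^{\sigma_*}$. If $\sigma_*=0$, then $L>0$ almost surely. Otherwise $L>0$ exactly when $X$ reaches $\sigma_*$, up to a null set.

The following condition is assumed throughout.

**[G]** The function $g$ is $C^\infty$, and its derivatives of order at least one are bounded. For some $p\in\mathbb N$ and $\kappa\ne0$, we have $g(x)\sim\kappa x^p$ as $x\to0$. Moreover $\inf_{|x|\ge\epsilon}|g(x)|>0$ for every $\epsilon>0$.

We observe $Y^1$ at times $S^i$ and $Y^2$ at times $T^j$. Both grids contain $0$ and $1$, are independent of $W$, and are part of the data. Their interior points satisfy one of two conditions.

**[P]** They form independent Poisson processes with intensities $n\lambda_1$ and $n\lambda_2$, where $\lambda_1,\lambda_2>0$.

**[E]** They are $S^i=i/n$ and $T^j=(j-\theta)/n$, with $\theta\in(0,1)$ fixed.

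Let $I^i=[S^{i-1},S^i)$ and $J^j=[T^{j-1},T^j)$, $1\le j\le m$, and let $r_n$ be the largest length of these intervals. Put $G_{ij}=|I^i\cap J^j|(|I^i||J^j|)^{-1/2}$ and $K=\mathrm{Id}-G^\star G$. Define
$$
N(y)=\lim_{n\to\infty}n^{-1}E\,\#\{\text{eigenvalues of }K\text{ in }[0,y]\},\tag{2.1}
$$
$$
\Phi(w)=\int_0^\infty\frac{2N(y)}{(y+w)^3}\,dy\quad(w>0),\qquad\psi(x)=\frac12v'(x)^2\,\Phi(v(x))\quad(x\ne0).\tag{2.2}
$$

**Lemma 2.1.** *Let $\mathsf r(y)=\lambda_1\lambda_2\log(1/y)$ under [P], and $\mathsf r(y)=1/(\theta(1-\theta))$ under [E]. The limit (2.1) exists, and as $y\downarrow0$ and $x\to0$,*
$$
N(y)\sim\frac1\pi\sqrt{y\,\mathsf r(y)},\qquad\psi(x)\sim\frac{p^2|\kappa|}2\,|x|^{p-2}\sqrt{\mathsf r(|x|^{2p})}.\tag{2.3}
$$

In particular, $\psi$ is locally integrable if and only if $p\ge2$.

**Theorem 2.1.** *Assume [P] or [E], and let $p\ge2$. The LAMN expansion holds at every $\sigma_*\in\Lambda$, with $b_n=n$ and*
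$$
\Gamma=\int_0^1\psi(X_t-\sigma_*)\,dt<\infty .
$$
*We have $\Gamma>0$ on $\{L>0\}$, so the LAMN property holds at $\sigma_*=0$.*

**Remark 2.1.** This $\Gamma$ is formula (2.3) of [13]. In the notation of that paper, $\rho=(1+v)^{-1/2}$, $\partial_\sigma B^1=0$, $\partial_\sigma B^2=\partial_\sigma\rho/\rho$ and $c(z)=\int(1-z^2(1-y))^{-1}dN(y)$. The integrand there reduces to $(\partial_\sigma\rho/\rho)^2(\rho c'(\rho)+2c(\rho))$, which equals $\psi$.

**Theorem 2.2.** *Let $p=1$. The LAMN expansion holds at every $\sigma_*\in\Lambda$, with*
$$
b_n=n(\log n)^{3/2},\qquad\Gamma=\frac{2\sqrt6}{27}\,|\kappa|\sqrt{\lambda_1\lambda_2}\;L\qquad\text{under [P]},
$$
$$
b_n=n\log n,\qquad\Gamma=\frac{|\kappa|}{3\sqrt{\theta(1-\theta)}}\;L\qquad\text{under [E]}.
$$
*In both cases the LAMN property holds at $\sigma_*=0$, and $P_{0,n}$ and $P_{u/\sqrt n,n}$ are asymptotically singular for every $u\ne0$.*

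Next we define the central sequence and an efficient estimator. Let $\mathcal G_n$ be generated by the observation times and $(X_{S^i})_i$. Let $\bar X$ be the linear interpolation of these values, and let $x_j$ be the last observed value of $X$ at or before $T^{j-1}$. Writing $\Delta_j$ for the increment over $J^j$, put
$$
\xi_j=|J^j|^{-1/2}\Delta_j(Y^2-\bar X),\qquad\Sigma(s)=K+\operatorname{diag}\big(v(x_j-s)\big),\qquad\dot\Sigma=\partial_s\Sigma,
$$
$$
Q_n(s)=\tfrac12\xi^\star\Sigma^{-1}\dot\Sigma\Sigma^{-1}\xi,\qquad\mathcal I_n(s)=\tfrac12\operatorname{tr}\big[(\Sigma^{-1}\dot\Sigma)^2\big],\qquad U_n(s)=Q_n(s)-E_s[Q_n(s)\mid\mathcal G_n].
$$
The statistic $U_n$ is the quasi-score of [17], exactly centred. The centring is explicit, because under $P_{s,n}$ the vector $\xi$ has conditional mean zero and conditional covariance
$$
K+\operatorname{diag}\Big(|J^j|^{-1}\int_{J^j}E[v(X_t-s)\mid\mathcal G_n]\,dt\Big).
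$$
An inverse that does not exist is set to zero.

Let $\tilde\sigma_n$ minimize
$$
\sum_j|J^j|\Big(|J^j|^{-1}(\Delta_jY^2)^2-1-v(x_j-\sigma)\Big)^2
$$
over the closure of $\Lambda$. Let $\bar\sigma_n$ be a nearest point of $n^{-1/2}\mathbb Z$, and set $\hat\sigma_n=\bar\sigma_n+U_n(\bar\sigma_n)/\mathcal I_n(\bar\sigma_n)$.

**Theorem 2.3.** *In Theorems 2.1 and 2.2 one may take $\Delta_n=b_n^{-1/2}U_n(\sigma_*)$ and $\Gamma_n=b_n^{-1}\mathcal I_n(\sigma_*)$. On the event $\{L>0\}$,*
$$
b_n^{1/2}(\hat\sigma_n-\sigma_*)=\Gamma_n^{-1}\Delta_n+o_p(1).\tag{2.4}
$$
*At $\sigma_*=0$, the estimator $\hat\sigma_n$ gives equality in (1.3) whenever $l$ is also bounded and continuous.*

The last result shows that Theorem 2.1 has no analogue for synchronous equidistant data.

**Proposition 2.1.** *Let $S^i=T^i=i/n$ and $p\ge1$. If $n^{3/4}h_n\to\infty$ and $h_n=O(n^{-1/2})$, then $P_{0,n}$ and $P_{h_n,n}$ are asymptotically singular.*

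## 3. Preliminary results

In this section and the next, [P] or [E] holds.

### 3.1. The spectrum of the sampling matrix

Let $\phi_j=|J^j|^{-1/2}1_{J^j}$. We identify $a\in\mathbb R^m$ with $f=\sum_ja_j\phi_j$, and denote the space of these functions by $\mathcal S\subset L^2[0,1]$. Let $\mathsf P$ be the orthogonal projection onto the functions that are constant on each $I^i$. Then
$$
a^\star Ka=\mathcal E(f):=\|f-\mathsf Pf\|^2 .
$$

A *cell* is a nonempty set $\mathsf c=I^i\cap J^j$. For an interval $A$, put $\varrho(A)=\sum_{\mathsf c\cap A\ne\emptyset}|\mathsf c|^{-1}$. The grids have no common interior point, so every jump of $f$ is an equal jump of $f-\mathsf Pf$. The latter function takes a constant value $(f-\mathsf Pf)_{\mathsf c}$ on each cell. Hence
$$
\operatorname{osc}_Af\le2\sum_{\mathsf c\cap A\ne\emptyset}|(f-\mathsf Pf)_{\mathsf c}|\le2\big(\varrho(A)\mathcal E(f)\big)^{1/2}.\tag{3.1}
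$$
For $w\ge0$ we also have $\min_Af^2\le\int_Awf^2/\int_Aw$. The Cauchy–Schwarz inequality now gives
$$
f(t)^2\le\Big(4\varrho(A)+\frac1{\int_Aw}\Big)\Big(\mathcal E(f)+\int_0^1wf^2\Big),\qquad t\in A.\tag{3.2}
$$

We use a form of Dirichlet–Neumann bracketing. Define $\mathcal S^A$, $\mathcal E^A$ and $K^A$ as above from the partitions $\{I^i\cap A\}$ and $\{J^j\cap A\}$ of $A$. Let $\mathcal S_0^A$ consist of those $f\in\mathcal S^A$ that vanish on the first and last $J^j\cap A$ and have integral zero over the first and last $I^i\cap A$. Its codimension is at most four. If an interval $B$ is partitioned into intervals $A$, then
$$
\bigoplus_A\mathcal S^A_0\subset\mathcal S^B\subset\bigoplus_A\mathcal S^A,\qquad\mathcal E^B\ge\sum_A\mathcal E^A\ \text{ on }\mathcal S^B,\tag{3.3}
$$
and the two forms agree on $\bigoplus_A\mathcal S_0^A$. Let $N_A(y)$ count the eigenvalues of $K^A$ in $[0,y]$.

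**Lemma 3.1.** *The limit (2.1) exists and is bounded in $y$. For every deterministic interval $A$ and all $y,w>0$,*
$$
|EN_A(y)-n|A|N(y)|\le C,\qquad\operatorname{Var}N_A(y)\le Cn|A|,\tag{3.4}
$$
$$
\big|E\operatorname{tr}(K^A+w)^{-2}-n|A|\Phi(w)\big|\le Cw^{-2},\qquad\operatorname{Var}\operatorname{tr}(K^A+w)^{-2}\le Cn|A|w^{-4}.\tag{3.5}
$$

*Proof.* Under [E], the matrix $K^A$ has size $n|A|+O(1)$. Outside boundedly many rows and columns, it equals $\theta(1-\theta)$ times the tridiagonal matrix with entries $-1,2,-1$. This gives (3.4) with
$$
N(y)=\frac2\pi\arcsin\Big(1\wedge\sqrt{y/(4\theta(1-\theta))}\Big).
$$

Under [P], we allow $n$ to be real. By scaling, $EN_A(y)=\nu(n|A|)$ for a function $\nu$ with $\nu(t)\le1+\lambda_2t$. By (3.3) and the min–max principle,
$$
\sum_A(N_A-4)\le N_B\le\sum_AN_A .
$$
Thus $\nu$ is subadditive, so $\nu(t)/t$ converges to a limit $N(y)\le\lambda_2$. Also $k(\nu(t)-4)\le\nu(kt)\le k\nu(t)$, which gives $0\le\nu(t)-tN(y)\le4$.

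Adding an $S$-point changes $\mathcal E^A$ by a form of rank at most one, and adding a $T$-point enlarges $\mathcal S^A$ by one dimension. Either operation changes $N_A(y)$ by at most one. The Poincaré inequality for Poisson processes [10, Theorem 18.7] bounds a variance by the expected squared effect of adding a point, integrated against the intensity. This proves (3.4).

Finally, $\operatorname{tr}(K^A+w)^{-2}=\int_0^\infty2(y+w)^{-3}N_A(y)\,dy$, so (3.5) follows from (3.4) and Minkowski's inequality. ∎

A logarithmic correction such as (2.3) is familiar from the physics of random chains with independent conductances [1]. The change of scale used below is the usual one for such chains; compare Kawazu and Kesten [9].

*Proof of Lemma 2.1.* Under [E], use the explicit formula for $N$. Now assume [P].

Merge the interior observation times. A *run* is a maximal string of consecutive times from one grid, and a *switch* is a cell between two consecutive runs. An $S$-run lies inside one interval $J^j$, and a $T$-run lies inside one $I^i$. Call this interval the *hull* of the run. A switch is the intersection of the hulls of its two neighbouring runs.

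Let $\varrho_*$ be the sum of $|\mathsf c|^{-1}$ over the switches. Let $\tau:[0,1]\to[0,1]$ be the continuous function that increases linearly by $(\varrho_*|\mathsf c|)^{-1}$ on each switch $\mathsf c$ and is constant between switches.

The merged gaps are independent exponential variables of rate $n(\lambda_1+\lambda_2)$. They are independent of the labels of the points, and an asymptotic proportion $2\lambda_1\lambda_2/(\lambda_1+\lambda_2)^2$ of them are switches. For independent standard exponentials $E_i$, we have $\sum_{i\le k}E_i^{-1}\sim k\log k$ in probability. Using monotonicity in the number of terms and in $t$, we obtain
$$
\frac{\varrho_*}{2\lambda_1\lambda_2n^2\log n}\to^p1,\qquad\sup_t|\tau(t)-t|\to^p0 .
$$
Let $\mu_0\le\mu_1\le\cdots$ be the eigenvalues of $K$. We claim that $\varrho_*\mu_k\to^p\pi^2k^2$, the $k$th Neumann eigenvalue on $[0,1]$.

For the upper bound, take $\varphi$ in the span of $\cos(i\pi t)$, $0\le i\le k$. Give the value $\varphi(\tau(\text{run}))$ to the hull of each run and to the intervals of the other grid contained in that hull. This defines $f\in\mathcal S$ and a function $h$ that is constant on each $I^i$, with $f=h$ off the switches. Therefore
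$$
\varrho_*\mathcal E(f)\le\varrho_*\|f-h\|^2\le\|\varphi'\|^2 .
$$
Also $\|f-\varphi\|=o_p(1)\|\varphi\|$, uniformly on this span. The min–max principle gives $\varrho_*\mu_k\le\pi^2k^2+o_p(1)$.

For the lower bound, take $f\in\mathcal S$. Assign to an $S$-run the value of $f$ on its hull, and to a $T$-run the value of $\mathsf Pf$ on its hull. Let $\varphi$ interpolate these values linearly at the points $\tau(\text{run})$. Then $\|\varphi'\|^2\le\varrho_*\mathcal E(f)$ and $|f-\varphi\circ\tau|\le|f-\mathsf Pf|$. Hence
$$
\|f-\varphi\|\le\Big(\varrho_*^{-1/2}+\sup_t|\tau(t)-t|^{1/2}\Big)\big(\varrho_*\mathcal E(f)\big)^{1/2}.
$$
The map $f\mapsto\varphi$ is linear. Applying it to the span of the first $k+1$ eigenvectors proves the claim.

To take expectations we need uniform integrability. In the span of the eigenvectors with eigenvalue at most $y$, impose $f=0$ on $J^1$ and $f=\mathsf Pf$ on every cell shorter than $y$. Call the resulting space $\mathcal V$. By the first inequality in (3.1),
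$$
\dim\mathcal V=\int_0^1\sup_{f\in\mathcal V,\ \|f\|\le1}f(t)^2\,dt\le4\sum_{|\mathsf c|\ge y}\frac y{|\mathsf c|}.
$$
So $N_{[0,1]}(y)\le1+4\sum_{\mathsf c}(1\wedge y/|\mathsf c|)$. Take $y=y_n=a/(2\lambda_1\lambda_2n^2\log n)$ with $a$ fixed. The terms given by successive exponential gaps are independent, bounded by one, and of mean $O(1/n)$. The number of cells is $O(n)$ with exponential tails, so the bound is bounded in $L^2$.

It follows that $EN_{[0,1]}(y_n)\to1+\lfloor\sqrt a/\pi\rfloor$ when $\sqrt a\notin\pi\mathbb Z$. By (3.4), $|nN(y_n)-\sqrt a/\pi|\le C$ for all large real $n$, with $C$ independent of $a$. Since $\sqrt a\sim n\sqrt{y_n\mathsf r(y_n)}$, letting $a\to\infty$ gives the asymptotics of $N$.

Under either scheme, substitute $y=wt$ in (2.2). Dominated convergence and $\int_0^\infty2\sqrt t(1+t)^{-3}dt=\pi/4$ give $\Phi(w)\sim\frac14w^{-3/2}\sqrt{\mathsf r(w)}$. The asymptotics of $\psi$ follow. ∎

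### 3.2. Estimates for the resolvent

From now on, $s=s_n$ is a bounded deterministic sequence and $\Sigma=\Sigma(s)$. Put $a_n=\log n$ under [P] and $a_n=1$ under [E].

Let $\Omega_n^0$ be the event on which $m\le Cn$, $r_n\le n^{-1}\log^2n$, every cell has length at least $n^{-3}$, and every $I^i$ meets at most $\log^2n$ of the $J^j$. Union bounds give $P(\Omega_n^0)\to1$. For deterministic $A$,
$$
E[\varrho(A)1_{\Omega^0_n}]\le Cn(1+n|A|)a_n.\tag{3.6}
$$
This is immediate under [E]. Under [P], apply the Mecke formula to the cells starting in $A$, and treat the cell containing $\inf A$ separately. In both cases use that $E[n^3\wedge\mathsf e^{-1}]\le Cn\log n$ for an exponential gap $\mathsf e$.

Set
$$
d_n=n^{-9/20},\qquad\chi(x)=d_n\vee(|x-s|\wedge1),\qquad\chi_t=\chi(X_t).
$$
For an interval $A$, let $y_A=X_{\inf A}-s$, and let $\beta^A$ be the standard Brownian motion on $[0,1]$ obtained by rescaling the increments of $X$ on $A$. Put
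$$
O_A=1+\operatorname{osc}\beta^A,\qquad\Xi_A=\inf_a\int_0^1(|\beta_u^A-a|\wedge1)^2du .
$$
We have $\Xi_A\ge O_A^{-2}\big(1\wedge\inf_a\int_0^1(\beta_u^A-a)^2du\big)$. The last infimum is distributed as $\sum_{k\ge1}Z_k^2/(\pi k)^2$, with $Z_k$ independent standard normal. Hence $O_A$ and $\Xi_A^{-1}$ have moments of all orders. By Jensen's inequality, for all $x\in\mathbb R$ and $k\in\mathbb N$,
$$
|A|^{-1}\int_A(|X_t-x|\wedge1)^{2k}dt\ge(|A|\,\Xi_A)^k.\tag{3.7}
$$

Let $\mathcal P_\ell$ be the partition of $[0,1]$ into intervals of length $\ell$. We always round $1/\ell$ up to an integer.

**Lemma 3.2.** *For $d_n\le z\le1$:*

1. *$E\operatorname{Leb}\{t:\chi_t\le z\}\le Cz$.*
2. *$E\,\#\{A\in\mathcal P_\ell:\inf_A\chi_t\le z\}\le Cz/\ell$, provided $\ell\le z^2$.*
3. *$E\sum_{A\in\mathcal P_\ell}\ell\big/\!\int_A\chi_t^2dt\le C\ell^{-3/2}$.*

*Proof.* The density of $X_t$ is at most $t^{-1/2}$, and $y_A$ is independent of $\beta^A$. The first two statements are trivial for $z=1$. For $z<1$, statement 1 follows from the density bound. So does statement 2, because $\inf_A\chi_t\le z$ implies $|y_A|\le z+\sqrt\ell\,O_A$.

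For statement 3, use (3.7) if $|y_A|\le2\sqrt\ell\,O_A$, and use $|X_t-s|\ge|y_A|/2$ on $A$ otherwise. This gives
$$
\frac\ell{\int_A\chi_t^2dt}\le1+\frac{CO_A^2}{\Xi_A\,(y_A^2+\ell)}.
$$
For the $k$th interval, $E(y_A^2+\ell)^{-1}\le C\ell^{-1}k^{-1/2}$. Now sum over $k\le1/\ell$. ∎

Let $\tilde X_t=x_j$ for $t\in J^j$. The quadratic form of $\Sigma$ is $\Sigma[f]=\mathcal E(f)+\int v(\tilde X_t-s)f(t)^2dt$. Define
$$
R(t,t')=\sum_{j,k}\phi_j(t)(\Sigma^{-1})_{jk}\phi_k(t'),\qquad\mathcal T(z)=\int_0^11_{\{\chi_t\le z\}}\,\chi_t^{2p-2}R(t,t)\,dt .
$$
Note that $R(t,t)=\sup_{f\in\mathcal S}f(t)^2/\Sigma[f]$.

The next lemma shows that the term $\mathcal E$ hides the zero of the potential on the scale $d_n$. This scale is much larger than the interpolation error, which is of order $n^{-1/2}$.

**Lemma 3.3.** *There are events $\Omega_n^1\subset\Omega_n^0$ with $P(\Omega_n^1)\to1$ on which $\sup_t|\tilde X_t-X_t|\le d_n/2$ and*
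$$
\mathcal Q(f):=\mathcal E(f)+\int_0^1\chi_t^{2p}f(t)^2dt\le C\,\Sigma[f]\qquad(f\in\mathcal S).\tag{3.8}
$$
*For deterministic $z_n\in[n^{-1/3},1]$,*
$$
\mathcal T(z_n)=O_p\big(na_n+n\sqrt{a_n}\log(n^{1/3}z_n)\big),\qquad\mathcal T(z_n)=O_p\big(z_n^{2p-1}n^{3/2}a_n+n^{3/4}\big).\tag{3.9}
$$

*Proof.* Apply (3.2) with $w=\chi_t^{2p}$ on the partition $\mathcal P_\ell$, where $\ell=n^{-2/3}$. We get $d_n^{2p}\int_{\{\chi_t=d_n\}}f^2\le\alpha_n\mathcal Q(f)$ with
$$
\alpha_n=d_n^{2p}\sum_A\operatorname{Leb}(A\cap\{\chi_t=d_n\})\Big(4\varrho(A)+\frac1{\int_A\chi_t^{2p}dt}\Big).
$$
The observation times are independent of $X$, and $\max_A\Xi_A^{-p}=O_p(n^{1/100})$. So (3.6), (3.7) and Lemma 3.2 give
$$
\alpha_n=O_p\Big(d_n^{2p+1}\big(n^{4/3}\log n+n^{2(p+1)/3+1/100}\big)\Big)=o_p(1).
$$
For $p=1$ the last step holds because $27/20>4/3+1/100$, and the bound decreases with $p$.

Let $\Omega_n^1$ be the part of $\Omega_n^0$ on which $\alpha_n\le1/2$ and $\sup_t|\tilde X_t-X_t|\le d_n/2$. Its probability tends to one, by the Brownian modulus of continuity. On this event
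$$
\mathcal Q(f)\le2\Big(\mathcal E(f)+\int_{\{|X_t-s|>d_n\}}\chi_t^{2p}f^2\Big).
$$
On the domain of integration, $v(\tilde X_t-s)\ge c\chi_t^{2p}$. This proves (3.8).

By (3.2) and (3.8), on $\Omega^1_n$ we have $R(t,t)\le C(\varrho(A)+1/\int_A\chi^{2p})$ for every interval $A\ni t$. Hölder's inequality gives $\int_A\chi^{2p-2}\big/\int_A\chi^{2p}\le|A|\big/\int_A\chi^2$. Summing over $\mathcal P_\ell$ and using (3.6) and Lemma 3.2, we find
$$
E[\mathcal T(z)1_{\Omega_n^1}]\le Cz^{2p-1}n(1+n\ell)a_n+C\ell^{-3/2}.
$$
The choice $\ell=n^{-1/2}$ gives the second bound in (3.9). The choice $\ell=n^{-2/3}$ gives $E[\mathcal T(n^{-1/3})1_{\Omega^1_n}]\le Cna_n$.

For $z\ge n^{-1/3}$ we use instead
$$
\frac{\int_A1_{\{z/2<\chi\le z\}}\chi^{2p-2}}{\int_A\chi^{2p}}\le4z^{-2}\,1_{\{\inf_A\chi\le z\}}.
$$
Taking $\ell=(nz\sqrt{a_n})^{-1}\le z^2$, we obtain
$$
E[(\mathcal T(z)-\mathcal T(z/2))1_{\Omega^1_n}]\le Czn(1+n\ell)a_n+\frac C{z\ell}\le Czna_n+Cn\sqrt{a_n}.
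$$
Summation over $z=2^{-i}z_n\ge n^{-1/3}$ proves the first bound in (3.9). ∎

### 3.3. Convergence of the information

**Proposition 3.1.** *If $s_n\to\sigma_*$, then $\mathcal I_n(s_n)/b_n\to^p\Gamma$, with $b_n$ and $\Gamma$ as in Theorems 2.1 and 2.2.*

*Proof.* Regard $R$ as an operator on $L^2[0,1]$, and a bounded function $q$ as a multiplication operator. The formula
$$
\|q\|_R^2=\operatorname{tr}(RqRq)=\iint R(t,t')^2q_tq_{t'}\,dt\,dt'
$$
defines a seminorm, since $\|q\|_R=\|R^{1/2}qR^{1/2}\|$. On $\Omega_n^1$, (3.8) gives
$$
\int R(t,t')^2\chi_{t'}^{2p}dt'\le C\,\Sigma[R(t,\cdot)]=CR(t,t).
$$
Since $2|q_tq_{t'}|\le q_t^2(\chi_{t'}/\chi_t)^{2p}+q_{t'}^2(\chi_t/\chi_{t'})^{2p}$, it follows that
$$
\|q\|_R^2\le C\int_0^1q_t^2\chi_t^{-2p}R(t,t)\,dt.\tag{3.10}
$$
From now on let $q_t=v'(\tilde X_t-s)$, so that $\mathcal I_n(s)=\frac12\|q\|_R^2$.

*Step 1: freezing the coefficients.* Take $\ell=n^{-2/3}$ and $z_n=n^{-1/3}\log^3n$. Call $A\in\mathcal P_\ell$ *good* if $|y_A|\ge z_n$. We may restrict to $\Omega^1_n\cap\{\sup_t|X_t|\le M\}$ and let constants depend on $M$. With probability tending to one, both $X_t-s$ and $\tilde X_t-s$ are within $z_n/\log^2n$ of $y_A$, for all $A$ and all $t\in A$.

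Let $\bar q=v'(y_A)$ on good intervals and $\bar q=0$ elsewhere. On good intervals, $|q-\bar q|\le C\chi^{2p-1}/\log^2n$. On the others, $|q|\le C\chi^{2p-1}$ and $\chi\le2z_n$. By (3.10),
$$
\|q-\bar q\|_R^2\le C\big(\mathcal T(1)\log^{-4}n+\mathcal T(2z_n)\big)=o_p(b_n).
$$
Indeed, (3.9) gives $\mathcal T(1)=O_p(n\log^{3/2}n)$. For $\mathcal T(2z_n)$, use the first bound in (3.9) if $p=1$, where $b_n=n\sqrt{a_n}\log n$, and the second bound if $p\ge2$.

*Step 2: bracketing.* For good $A$, let $R^A$ and $R^A_0$ be the inverses of the form $\mathcal E^A(f)+v(y_A)\|f\|^2$ on $\mathcal S^A$ and $\mathcal S_0^A$, extended by zero on the orthogonal complements. Let $\mathbf 1$ be the indicator of the union of the good intervals.

On these intervals, $v(\tilde X_t-s)=(1+o(1))v(y_A)$ uniformly. The formula $\langle u,Ru\rangle=\sup_{f\in\mathcal S}(2\langle u,f\rangle-\Sigma[f])$ and (3.3) therefore give
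$$
(1-o(1))\bigoplus_{A\text{ good}}R_0^A\le\mathbf 1R\mathbf 1\le(1+o(1))\bigoplus_{A\text{ good}}R^A .
$$
The quantity $\operatorname{tr}(R\bar qR\bar q)$ is monotone in the nonnegative operator $R$. By interlacing, $0\le\operatorname{tr}(R^A)^2-\operatorname{tr}(R_0^A)^2\le4v(y_A)^{-2}$. Hence
$$
\|\bar q\|_R^2=(1+o(1))\sum_{A\text{ good}}v'(y_A)^2\Big\{\operatorname{tr}\big(K^A+v(y_A)\big)^{-2}+O\big(v(y_A)^{-2}\big)\Big\}.
$$

Given $X$, the traces are independent, and $|v'/v|(y_A)\le C/|y_A|$. The density bound for $X_t$ gives
$$
E\sum_{A\text{ good}}|y_A|^{-k}\le C\ell^{-1}z_n^{1-k},\qquad k=2,4 .
$$
By (3.5), replacing each brace by $n\ell\,\Phi(v(y_A))$ causes a bias $O_p(\ell^{-1}z_n^{-1})=o_p(n)$, and a centred error of conditional variance $O_p(nz_n^{-3})=o_p(n^2)$. Thus
$$
\tfrac12\|\bar q\|_R^2=(1+o_p(1))\,n\sum_{A\text{ good}}\ell\,\psi(y_A)+o_p(n).
$$

*Step 3: the occupation formula.* The good intervals cover $\{t:|X_t-s|\ge2z_n\}$ and lie in $\{t:|X_t-s|\ge z_n/2\}$. On them $\psi(y_A)=(1+o(1))\psi(X_t-s)+o(1)$ uniformly, by (2.3) and the continuity of $\psi$ away from zero. Up to these errors, the last sum lies between the values of
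$$
\int_{|x|\ge z}\psi(x)L^{s+x}\,dx
$$
at $z=2z_n$ and $z=z_n/2$.

The function $x\mapsto L^x$ is continuous with compact support. If $p\ge2$, both values therefore tend to $\int\psi(x)L^{\sigma_*+x}dx=\Gamma$. If $p=1$, both equal $(L+o(1))\int_{z_n\le|x|\le1}\psi$. By (2.3), this integral is asymptotic to
$$
|\kappa|\sqrt{2\lambda_1\lambda_2}\cdot\frac23\Big(\frac{\log n}3\Big)^{3/2}\quad\text{under [P]},\qquad\frac{|\kappa|}{\sqrt{\theta(1-\theta)}}\cdot\frac{\log n}3\quad\text{under [E]}.
$$
These are the stated constants. ∎

### 3.4. Malliavin calculus and the score

Put $\chi^j=\chi(x_j)$. Let $\Omega_n\in\mathcal G_n$ be the part of $\Omega_n^0$ on which
$$
\Sigma\ge c\operatorname{diag}\big((\chi^j)^{2p}\big),\qquad\sum_j(\chi^j)^{2p-2}(\Sigma^{-1})_{jj}\le n\log^2n.\tag{3.11}
$$
By Lemma 3.3, $P(\Omega_n)\to1$ if $c$ is small enough.

Let $\mathsf B=\frac12\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}$, so that $\mathcal I_n(s)=2\|\mathsf B\|^2$. We construct all solutions of (1.1) from the same $W$, and write $\xi^\sigma$ for the vector $\xi$ under the parameter $\sigma$.

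**Proposition 3.2.** *On $\Omega_n$ there are a vector $Z$, standard normal given $\mathcal G_n$, and variables $\mathcal W_\sigma$ for $|\sigma-s|\le n^{-1/2}\log n$, with the following properties. For every smooth $\Psi$ whose derivatives have polynomial growth, possibly depending on the conditioning data,*
$$
\partial_\sigma E[\Psi(\xi^\sigma)\mid\mathcal G_n]=E[\Psi(\xi^\sigma)\mathcal W_\sigma\mid\mathcal G_n].\tag{3.12}
$$
*Moreover, with $V=Z^\star\mathsf BZ-\operatorname{tr}\mathsf B$ and with $U_n(s)$ evaluated at $\xi^\sigma$,*
$$
\sup_\sigma E\Big[1_{\Omega_n}\Big(|\mathcal W_\sigma-V|+\big|U_n(s)-(\sigma-s)\mathcal I_n(s)-V\big|\Big)\Big]=o(\sqrt n).\tag{3.13}
$$

*Proof.* Given $\mathcal G_n$, the map $\mathbf W(k)=\int k^1dW^1+\int k^2dW^2$ is an isonormal process on
$$
\mathfrak H=(\mathrm{Id}-\mathsf P)L^2[0,1]\oplus L^2[0,1].
$$
Let $D$ and $\delta$ be its derivative and divergence. We use their duality, the bound $E\delta(h)^2\le E\|h\|^2+E\|Dh\|^2$, and the Poincaré inequality $\operatorname{Var}F\le E\|DF\|^2$; see [12, Chapter 1]. All three are applied conditionally on $\mathcal G_n$.

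For a finite-rank operator $\mathsf T$ on $\mathfrak H$, write $\mathsf T\mathbf W=\sum_i\mathbf W(k_i)\mathsf Tk_i$, where $(k_i)$ is an orthonormal basis. Note that $X_t=\bar X_t+\mathbf W(\iota_t,0)$, where $\iota_t=(\mathrm{Id}-\mathsf P)1_{[0,t]}$. The function $\iota_t$ is supported in the interval $I^i$ containing $t$, and $\|\iota_t\|^2\le r_n$.

*Step 1: the Gaussian part.* Define
$$
m_j=\big((\mathrm{Id}-\mathsf P)\phi_j,\ g(x_j-s)\phi_j\big),\qquad\dot m_j=\big(0,\ -g'(x_j-s)\phi_j\big),
$$
$$
\zeta_j=\int\phi_j\{g(X_t-\sigma)-g(x_j-s)\}\,dW^2_t,\qquad\dot\zeta_j=-\int\phi_j\{g'(X_t-\sigma)-g'(x_j-s)\}\,dW^2_t .
$$
Then $\xi_j^\sigma=\mathbf W(m_j)+\zeta_j$ and $\partial_\sigma\xi_j^\sigma=\mathbf W(\dot m_j)+\dot\zeta_j$. Also $\langle m_j,m_k\rangle=\Sigma_{jk}$ and $\langle\dot m_j,m_k\rangle=\frac12\dot\Sigma_{jk}$.

Let $\mathsf Mk=\Sigma^{-1/2}(\langle m_j,k\rangle)_j$, and define $\dot{\mathsf M}$ in the same way from $\dot m_j$. Put $F=\Sigma^{-1/2}\xi^\sigma$, $\eta=\Sigma^{-1/2}\zeta$, $\dot\eta=\Sigma^{-1/2}\dot\zeta$ and $Z=\mathsf M\mathbf W$. Then
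$$
F=Z+\eta,\qquad\partial_\sigma F=\dot{\mathsf M}\mathbf W+\dot\eta,\qquad\mathsf M\mathsf M^\star=\mathrm{Id},\qquad\dot{\mathsf M}\mathsf M^\star=\mathsf B .
$$
By (3.11),
$$
\|\mathsf B\|^2\le\|\dot{\mathsf M}\|^2=\sum_jg'(x_j-s)^2(\Sigma^{-1})_{jj}\le Cn\log^2n .
$$

*Step 2: the remainder is small in operator norm.* Let $\varepsilon_n=n^{-1/20}\log n$ and $\omega_j=\sup_{t\in J^j}|X_t-\sigma-x_j+s|$. Condition on observation times in $\Omega_n^0$. Then $\|\iota_t\|\le\varepsilon_nd_n$, and every $L^q$ norm of $\omega_j$ is $O(\varepsilon_nd_n)$. By [G], for $k=1,2$,
$$
|g^{(k)}(y)|\le C(\chi^j)^{p-k}(1+\omega_j/d_n)^p\qquad\text{if }|y-x_j+s|\le\omega_j .
$$

The two components of $D\zeta_j$ are
$$
\int\phi_jg'(X_t-\sigma)\,\iota_t\,dW_t^2\qquad\text{and}\qquad\phi_j\{g(X_\cdot-\sigma)-g(x_j-s)\}.
$$
The nonzero blocks of $D^2\zeta_j$ are $\int\phi_jg''(X_t-\sigma)\,\iota_t\otimes\iota_t\,dW^2_t$, the kernel $\phi_j(t)g'(X_t-\sigma)\iota_t$, and its transpose. The formula for $D\dot\zeta_j$ is that for $D\zeta_j$ with $-g'$ in place of $g$.

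Given $X$, all these stochastic integrals are Gaussian. Since $d_n\le\chi^j$, every $L^q$ norm of
$$
\Theta_j=(\chi^j)^{-p}\big(\|D\zeta_j\|+\|D^2\zeta_j\|\big)+(\chi^j)^{1-p}\big(|\dot\zeta_j|+\|D\dot\zeta_j\|\big)
$$
is $O(\varepsilon_n)$, uniformly in $j$ and $\sigma$. Put $\Theta=C_0\log n\cdot\max_j\Theta_j$, with $C_0$ a large constant. Because $m\le Cn$ and $q$ is arbitrary,
$$
\|\Theta1_{\Omega_n}\|_{L^q}=O(n^{-1/25})\qquad\text{for every }q.\tag{3.14}
$$

Let $P_j$ be the projection of $\mathfrak H$ that restricts $k^1$ to the intervals $I^i$ meeting $J^j$, and restricts $k^2$ to $J^j$. The derivatives of $\zeta_j$ act only through $P_j$, and $\sum_jP_j\le(\log^2n)\,\mathrm{Id}$. By (3.11), $|\Sigma^{-1/2}a|^2\le C\sum_j(\chi^j)^{-2p}a_j^2$. Hence, for $k\in\mathfrak H$ and $y\in\mathbb R^m$,
$$
\|D\eta\|_{\rm op}\le\Theta,\qquad\|D^2\eta[k,\cdot]\|\le\Theta\|k\|,\qquad\Big\|\sum_jy_jD^2\eta_j\Big\|\le\Theta|y|.\tag{3.15}
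$$
For the first bound, take $a_j=\langle D\zeta_j,P_jk\rangle$. For the second, take $a_j=D^2\zeta_j[P_jk,k_i]$ and sum over $i$. For the third, take $a_j=\langle D^2\zeta_j,(P_j\otimes\mathrm{Id})u\rangle$ with $u\in\mathfrak H\otimes\mathfrak H$, and use duality.

For distinct $j$, the variables $\dot\zeta_j$ are conditionally orthogonal, and so are their derivatives, because the $J^j$ are disjoint. Thus (3.11) gives
$$
E\big[|\dot\eta|^2+\|D\dot\eta\|^2\mid\mathcal G_n\big]=\sum_j(\Sigma^{-1})_{jj}E\big[\dot\zeta_j^2+\|D\dot\zeta_j\|^2\mid\mathcal G_n\big]\le n\log^2n\;E[\Theta^2\mid\mathcal G_n].\tag{3.16}
$$

*Step 3: the weight.* Define
$$
\mathsf H=\mathsf M^\star\dot{\mathsf M}-\dot{\mathsf M}^\star\mathsf M+\mathsf M^\star\mathsf B\mathsf M .
$$
Then $\mathsf M\mathsf H=\dot{\mathsf M}$ and $\|\mathsf H\|\le3\|\dot{\mathsf M}\|$. The symmetric part of $\mathsf H$ is $\mathsf M^\star\mathsf B\mathsf M$, so $\delta(\mathsf H\mathbf W)=V$.

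Let $\gamma=DF\,DF^\star$. Keeping only the second component of $\mathfrak H$ and using (3.7), we get
$$
\|\gamma^{-1}\|_{\rm op}\le C\|\Sigma\|_{\rm op}\max_j(|J^j|\,\Xi_{J^j})^{-p}.
$$
On $\Omega_n$, every moment of this bound is at most polynomial in $n$. Put
$$
e=\dot\eta-D\eta\,(\mathsf H\mathbf W),\qquad h=DF^\star\gamma^{-1}e .
$$
Then $DF(\mathsf H\mathbf W+h)=\partial_\sigma F$. The chain rule and duality give (3.12) with $\mathcal W_\sigma=V+\delta(h)$.

To estimate $\delta(h)$, set $y=\gamma^{-1}e$. Differentiating $h=DF^\star y$ and $DF\,h=e$ in a direction $k$ gives
$$
D_kh=(\mathrm{Id}-DF^\star\gamma^{-1}DF)\sum_jy_jD^2\eta_j[k,\cdot]+DF^\star\gamma^{-1}\big(D_ke-D^2\eta[k,h]\big).
$$
The first factor is an orthogonal projection. By (3.15),
$$
\|h\|+\|Dh\|\le C(1+\|\gamma^{-1}\|_{\rm op})(1+\Theta)(|e|+\|De\|),
$$
$$
|e|+\|De\|\le|\dot\eta|+\|D\dot\eta\|+\Theta\big(\|\mathsf H\|+2\|\mathsf H\mathbf W\|\big).
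$$

If $\Theta\le1/2$, then $\|\gamma^{-1}\|_{\rm op}\le4$, because $DF=\mathsf M+D\eta$. By (3.14), the event $\Omega_n\cap\{\Theta>1/2\}$ has probability $O(n^{-q})$ for every $q$. Its contribution is negligible, since all the factors have polynomially bounded moments. So (3.14) and (3.16) yield
$$
\|1_{\Omega_n}(\mathcal W_\sigma-V)\|_{L^2}=O(n^{1/2-1/25}\log n).\tag{3.17}
$$

*Step 4: the quadratic form.* We have $Q_n(s)=F^\star\mathsf BF$. Let $\mu(\sigma)$ be its conditional mean. The variable $Q_n(s)-\mu(\sigma)-V$ is conditionally centred, and its derivative is
$$
2D\eta^\star\mathsf BZ+2DF^\star\mathsf B\eta .
$$
Since $\eta$ is conditionally centred, the Poincaré inequality gives $E[|\mathsf B\eta|^2\mid\mathcal G_n]\le\|\mathsf B\|^2E[\Theta^2\mid\mathcal G_n]$. Apply the Poincaré inequality once more, splitting according to whether $\Theta\le1/2$ as before. This gives
$$
\|1_{\Omega_n}(Q_n(s)-\mu(\sigma)-V)\|_{L^2}=O(n^{1/2-1/25}\log n).\tag{3.18}
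$$

By (3.12), $\mu'(\sigma)=E[(Q_n(s)-\mu(\sigma))\mathcal W_\sigma\mid\mathcal G_n]$. Also $E[V^2\mid\mathcal G_n]=\mathcal I_n(s)\le Cn\log^2n$. Therefore (3.17) and (3.18) imply
$$
E\big[1_{\Omega_n}|\mu'(\sigma)-\mathcal I_n(s)|\big]=O(n^{1-1/25}\log^2n).
$$
Integrating from $s$ to $\sigma$ shows that $\mu(\sigma)-\mu(s)-(\sigma-s)\mathcal I_n(s)$ is $o(\sqrt n)$ in $L^1(\Omega_n)$. Since $U_n(s)=Q_n(s)-\mu(s)$, this proves (3.13). ∎

## 4. The proof of the LAMN property

*Proof of Theorems 2.1 and 2.2.* Take $s=\sigma_*$, $\Delta_n=b_n^{-1/2}U_n(\sigma_*)$ and $\Gamma_n=b_n^{-1}\mathcal I_n(\sigma_*)$. Proposition 3.1 gives $\Gamma_n\to^p\Gamma$. For $p\ge2$, (2.3) and the occupation formula show that $\Gamma$ is finite, and positive on $\{L>0\}$.

By (3.13), $\Delta_n=b_n^{-1/2}V+o_p(1)$ under $P_{\sigma_*,n}$. By (3.11),
$$
\|\mathsf B\|_{\rm op}\le C\max_j|v'(x_j-s)|(\chi^j)^{-2p}=O_p(d_n^{-1})=o_p(\sqrt n).
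$$
Diagonalizing $\mathsf B$, we obtain $E[e^{it\Delta_n}\mid\mathcal G_n]-e^{-t^2\Gamma_n/2}\to^p0$ for every $t$. As $\Gamma_n$ is $\mathcal G_n$-measurable, $(\Delta_n,\Gamma_n)\to^d(\Gamma^{1/2}\mathcal N,\Gamma)$.

The data are equivalent to the variables generating $\mathcal G_n$ together with $\xi$, and the law of the former does not depend on $\sigma$. The conditional law of $\xi$ is a mixture of nondegenerate normal laws. It therefore has a positive density, which we call $p_u$ when the parameter is $\sigma_u=\sigma_*+b_n^{-1/2}u$. The likelihood ratio is $p_u/p_0$.

Fix $M>0$, let $|u|\le M$, and work on $\Omega_n\cap\{\Gamma_n\le M\}$. Regard $\Delta_n$ as a function of $\xi$. Take a smooth $\Psi$ with $|\Psi|\le1$ and with compact support in $\{|\Delta_n|<M\}$. Put $\Psi_u=\Psi\exp(-u\Delta_n+u^2\Gamma_n/2)$. By (3.12),
$$
\frac d{du}E[\Psi_u(\xi^{\sigma_u})\mid\mathcal G_n]=E[\Psi_u(\xi^{\sigma_u})\rho_u\mid\mathcal G_n],\qquad\rho_u=b_n^{-1/2}\mathcal W_{\sigma_u}-\Delta_n(\xi^{\sigma_u})+u\Gamma_n .
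$$
Integrate in $u$ and take the supremum over $\Psi$. This gives
$$
\int_{\{|\Delta_n|<M\}}\Big|\frac{p_u}{p_0}\,e^{-u\Delta_n+u^2\Gamma_n/2}-1\Big|\,p_0\,d\xi\le C_M\int_{-M}^ME[|\rho_{u'}|\mid\mathcal G_n]\,du'.
$$
By (3.13) and $b_n\ge n$, the expectation of the right side over $\Omega_n$ tends to zero. Since $(\Delta_n,\Gamma_n)$ is tight and $M$ is arbitrary, (1.2) follows.

Finally, let $p=1$ and $\sigma_*=0$. For any fixed $u$, (3.13) shows that under $P_{u/\sqrt n,n}$,
$$
\sqrt n\,\frac{U_n(0)}{\mathcal I_n(0)}=u+O_p\big(\sqrt{n/b_n}\big)\to^pu .
$$
This proves the asymptotic singularity. ∎

*Proof of Theorem 2.3.* The first assertion has just been proved.

Let $s_n=\sigma_*+O(n^{-1/2})$ be deterministic. Apply Proposition 3.2 at $\sigma=\sigma_*$, once with $s=s_n$ and once with $s=\sigma_*$. On the intersection of the two events $\Omega_n$, (3.12) shows that both weights have the same conditional expectation given the data. Conditioning (3.13) on the data therefore gives
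$$
U_n(s_n)-(\sigma_*-s_n)\mathcal I_n(s_n)=U_n(\sigma_*)+o_p(\sqrt n).
$$
Also $\mathcal I_n(s_n)/b_n\to^p\Gamma$ by Proposition 3.1. So, on $\{L>0\}$, the variable $s_n+U_n(s_n)/\mathcal I_n(s_n)$ satisfies (2.4).

We now use Le Cam's discretization argument. By Lemma A.1, $\sqrt n(\bar\sigma_n-\sigma_*)$ is tight on $\{L>0\}$. For each $M$, only boundedly many points of $n^{-1/2}\mathbb Z$ lie within $Mn^{-1/2}$ of $\sigma_*$. Hence (2.4) holds for $\hat\sigma_n$.

Let $\sigma_*=0$ and $u_n\to u$. By (1.2), (2.4) and Le Cam's third lemma,
$$
b_n^{1/2}(\hat\sigma_n-\sigma_{u_n})\to^d\Gamma^{-1/2}\mathcal N\qquad\text{under }P_{\sigma_{u_n},n}.
$$
For bounded continuous $l$, the risks in (1.3) therefore converge to the right side, uniformly over bounded sets of $u$. ∎

## Appendix

**Lemma A.1.** *Under [P] or [E], the sequence $\sqrt n(\tilde\sigma_n-\sigma_*)1_{\{L>0\}}$ is tight.*

*Proof.* Write $v(x-\sigma)-v(x-\sigma_*)=(\sigma-\sigma_*)k(x,\sigma)$. The function $k$ is smooth, and $k$ and $\partial_\sigma k$ grow at most linearly in $x$. Put $\epsilon_j=(\Delta_jY^2)^2-|J^j|(1+v(x_j-\sigma_*))$. Comparing the contrast at $\tilde\sigma_n$ and at $\sigma_*$ gives
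$$
|\tilde\sigma_n-\sigma_*|\,\inf_\sigma\sum_j|J^j|k(x_j,\sigma)^2\le2\sup_\sigma\Big|\sum_j\epsilon_jk(x_j,\sigma)\Big|.
$$

Let $t_j$ be the time at which $x_j$ is observed, and condition on the observation times. By Itô's formula, $\epsilon_j$ is a martingale difference with $L^q$ norms $O(|J^j|)$, plus a term with $L^q$ norms $O(|J^j|(T^j-t_j)^{1/2})$. Under both schemes,
$$
\sum_j|J^j|^2=O_p(n^{-1}),\qquad\sum_j|J^j|(T^j-t_j)^{1/2}=O_p(n^{-1/2}).
$$
These bounds apply to the sums formed with $k$ and with $\partial_\sigma k$. Sobolev's inequality in $\sigma$ then shows that the supremum above is $O_p(n^{-1/2})$.

The sum on the left converges, uniformly in $\sigma$, to the continuous function $\int_0^1k(X_t,\sigma)^2dt$. On $\{L>0\}$ this function is positive. Indeed, $k(\sigma_*,\sigma)\ne0$ for $\sigma\ne\sigma_*$, and $k(x,\sigma_*)=-v'(x-\sigma_*)\ne0$ in a punctured neighbourhood of $\sigma_*$. ∎

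*Proof of Proposition 2.1.* Choose $M\ge\sup_n\sqrt n\,h_n$. Let $\mathcal J$ be the set of $j$ for which both $\sqrt nX_{(j-1)/n}$ and $\sqrt nX_{j/n}$ lie in $[M+1,M+2]$. For bounded, compactly supported $f$, Jacod [7] shows that
$$
n^{-1/2}\sum_jf(\sqrt nX_{(j-1)/n},\sqrt n\,\Delta_jX)\to^pL^0\int E f(x,\mathcal N)\,dx .
$$
Hence $\#\mathcal J/\sqrt n\to^pcL^0$, which is almost surely positive.

Let $0\le\sigma\le h_n$. Given $\mathcal G_n$, the variables $n^p\xi_j^2$, $j\in\mathcal J$, are independent and have bounded variances. Their means are
$$
\mathsf m_j(\sigma)=n^{p+1}\int_{J^j}E[v(X_t-\sigma)\mid\mathcal G_n]\,dt .
$$
For $t\in J^j$, the conditional law of $\sqrt n(X_t-\sigma)$ is that of $a+\beta$, where $a\in[1,M+2]$ and $\beta$ is centred normal with variance at most one. Uniformly over these laws,
$$
n^{p-1/2}Ev'\big(n^{-1/2}(a+\beta)\big)=2p\kappa^2E(a+\beta)^{2p-1}+o(1)\ge2p\kappa^2+o(1).
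$$
Thus $\mathsf m_j(0)-\mathsf m_j(h_n)\ge c\sqrt n\,h_n$ for large $n$.

The conditional means of $\sum_{j\in\mathcal J}n^p\xi_j^2$ under the two parameters therefore differ by at least $c\,\#\mathcal J\sqrt n\,h_n$, while its conditional standard deviations are $O(\sqrt{\#\mathcal J})$. The ratio tends to infinity in probability, because $n^{3/4}h_n\to\infty$. By Chebyshev's inequality, comparing the sum with the midpoint of the two means is a test whose two error probabilities tend to zero. ∎
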